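# Diffusion bridge with misspecification: a short proof of the worst-case upper bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka solved an entropy-penalized maximization problem for the time integral of a Cox–Ingersoll–Ross bridge with constant reversion $r>0$. His result assumes $\bar\sigma^2\psi<r/2$, where $\bar\sigma$ is the maximum volatility and $\psi$ is the ambiguity aversion. We give a short proof. A linear barrier for the singular Riccati equation yields both its global solution and, after one application of Itô's formula, the Novikov condition. Optimality then follows from $\ln z\le z-1$. The argument needs only the weaker sufficient condition $\bar\sigma^2\psi<(1+r)^2/(2r)$.

**Keywords:** CIR bridge; Relative entropy; Singular Riccati equation; Novikov condition

## 1. Introduction

### 1.1 Background

The Cox–Ingersoll–Ross (CIR) bridge is a nonnegative diffusion whose coefficients explode at the terminal time and force its paths to end at zero. This stochastic differential equation (SDE) was introduced to describe the count of migrating fish between sunrise and sunset [2,3]. Because its coefficients are fitted to data, one wants to know how much the predicted total count can change if the model is wrong.

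Yoshioka [1] studied this question in the framework of Hansen and Sargent [4], where a distortion of the drift is charged by its relative entropy. His main result, Proposition 1 in [1], expresses the worst-case upper bound and the worst-case model through a singular ordinary differential equation (ODE) of Riccati type.

The proof in [1] is the only one known to us. It uses a dynamic programming equation, a verification theorem, and the well-posedness result of [3]. The ODE is solved by a truncated contraction, with a separate lemma selecting a truncation level that satisfies four inequalities. The Novikov condition then requires a Kolmogorov equation in two space variables, a second Riccati equation, a second truncated contraction, and a comparison argument. More recently, Yoshioka used Sturm's theorem to find the threshold for the exponential moments of the total count (Lemma 1 in [5]). That lemma concerns the benchmark model rather than the optimization problem, and we do not use it.

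### 1.2 Aim and contribution

We prove Proposition 1 of [1] in full, using only textbook stochastic calculus. The proof rests on one observation: below an explicit linear barrier, the quadratic term of the Riccati equation is smaller than its constant term. This has two consequences.

- Monotone iteration stays below the barrier, so the ODE has a global solution.
- The Novikov exponent of the candidate control is at most $\psi$ times the total count. The exponential of the latter is, up to a constant, the candidate density itself, which is automatically integrable.

No partial differential equation, truncation, contraction estimate, or second Riccati equation is needed. The admissible range of $\psi$ also grows by the factor $(1+1/r)^2$.

The problem and the formulas for its solution are due to [1], and the individual tools are classical. Monotone iteration is a standard ODE method. Exponential changes of measure for square-root diffusions go back at least to Pitman and Yor [6]; see Keller-Ressel and Mayerhofer [7] for general affine processes. Our last step is the usual proof of the Gibbs (Donsker–Varadhan) variational principle, whose use in stochastic control is developed in [8,9]. Our contribution is the observation above, which lets these tools work up to the singular terminal time.

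### 1.3 Structure of this paper

**Section 2** describes the bridge and its distortions. **Section 3** states the problem and the result. **Section 4** evaluates the result for the parameters used in [1], and **Section 5** concludes. The whole proof is in the **Appendix**.

## 2. Diffusion bridge and its misspecification

### 2.1 Formulation

Let $B$ be a standard Brownian motion under $\mathbb P$, with its augmented natural filtration. As in Proposition 1 of [1], $r>0$ is constant and $a,\sigma$ are positive continuous functions on $[0,1]$. Set

$$h_s=\frac{r}{1-s},\qquad \bar\sigma=\max_{0\le s\le1}\sigma_s .$$

The CIR bridge started from $x\ge0$ at time $t\in[0,1)$ is the solution to

$$\mathrm dX_s=(a_s-h_sX_s)\,\mathrm ds+\sigma_s\sqrt{h_sX_s}\,\mathrm dB_s,\quad t\le s<1,\qquad X_t=x. \tag{1}$$

We use two textbook facts (Chapters 1 and 5 in [10]).

**(F1)** *(Yamada–Watanabe.)* If $\alpha\ge0,\beta,\gamma$ are continuous functions on a compact time interval, then $\mathrm dY=(\alpha+\beta Y)\,\mathrm ds+\gamma\sqrt Y\,\mathrm dB$ has a pathwise unique, continuous, nonnegative strong solution for each nonnegative initial value.

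**(F2)** A nonnegative continuous local martingale on $[t,1)$ with a constant initial value is a supermartingale. It therefore has an almost surely (a.s.) finite limit at time 1, whose expectation is at most the initial value.

Applying (F1) on compact subintervals defines $X$ on $[t,1)$. The terminal condition $X_1:=\lim_{s\uparrow1}X_s=0$ will be proved in the Appendix.

### 2.2 Modeling uncertainties

For a progressively measurable process $u$ with $\int_t^1u_s^2\,\mathrm ds<\infty$ a.s., set

$$Z(u)=\exp\left(\int_t^1u_s\,\mathrm dB_s-\frac12\int_t^1u_s^2\,\mathrm ds\right). \tag{2}$$

By (F2), we always have $\mathbb E_{\mathbb P}[Z(u)]\le1$. We call $u$ *admissible* if it satisfies the Novikov condition

$$\mathbb E_{\mathbb P}\left[\exp\left(\frac12\int_t^1u_s^2\,\mathrm ds\right)\right]<\infty. \tag{3}$$

For admissible $u$, the theorems of Novikov and Girsanov (Section 3.5 in [10]) state that $\mathrm d\mathbb Q(u)=Z(u)\,\mathrm d\mathbb P$ is a probability measure equivalent to $\mathbb P$, under which $W_s=B_s-B_t-\int_t^su_v\,\mathrm dv$ is a Brownian motion. Thus (1) becomes the distorted model

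$$\mathrm dX_s=\left(a_s-h_sX_s+\sigma_su_s\sqrt{h_sX_s}\right)\mathrm ds+\sigma_s\sqrt{h_sX_s}\,\mathrm dW_s. \tag{4}$$

Its relative entropy is

$$R(u)=\frac12\,\mathbb E_{\mathbb Q(u)}\left[\int_t^1u_s^2\,\mathrm ds\right]. \tag{5}$$

## 3. Upper-bounding model

### 3.1 Overview

Let $S=\int_t^1X_s\,\mathrm ds$ be the total count and $\psi>0$ the ambiguity aversion. The upper-bounding problem of [1] is to find

$$H(t,x)=\sup_{u\text{ admissible}}J(u),\qquad J(u)=\mathbb E_{\mathbb Q(u)}[S]-\frac1\psi R(u), \tag{6}$$

with $H(1,x)=0$. As usual, $J(u)=-\infty$ when $R(u)=\infty$. This agrees with the difference in (6) whenever that difference is defined.

### 3.2 Mathematical analysis

***Proposition 1***

*Assume that*

$$\theta:=\frac{2r\bar\sigma^2\psi}{(1+r)^2}<1. \tag{7}$$

*Then the ODE*

$$-\frac{\mathrm dA_s}{\mathrm ds}=\frac r{1-s}\left(-A_s+\frac{\sigma_s^2\psi}2A_s^2\right)+1,\quad 0\le s<1,\qquad A_1=0 \tag{8}$$

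*has exactly one solution in $C([0,1])\cap C^1([0,1))$, and this solution belongs to $C^1([0,1])$. For all $0\le t\le1$ and $x\ge0$,*

$$H(t,x)=A_tx+C_t,\qquad C_t=\int_t^1a_sA_s\,\mathrm ds. \tag{9}$$

*For $t<1$, the control*

$$u_s^*=\psi\sigma_sA_s\sqrt{h_sX_s},\quad t\le s<1 \tag{10}$$

*is admissible and is the unique maximizer in (6), up to $\mathrm ds\otimes\mathrm d\mathbb P$-null sets. Under $\mathbb Q(u^*)$, the process $X$ is the pathwise unique nonnegative solution to*

$$\mathrm dX_s=\left(a_s-h_s\left(1-\sigma_s^2\psi A_s\right)X_s\right)\mathrm ds+\sigma_s\sqrt{h_sX_s}\,\mathrm dW_s,\qquad X_t=x, \tag{11}$$

*and $X_s\to0$ a.s. as $s\uparrow1$. In particular, $X_0=X_1=0$ when $(t,x)=(0,0)$.*

The assumption $\bar\sigma^2\psi<r/2$ of [1] gives $\theta<r^2/(1+r)^2<1$. Hence this statement contains Proposition 1 of [1], where our $C_t$ is written $B_t$.

***Remark 1.*** Step 1 of the proof also gives

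$$\frac{1-s}{1+r}\le A_s\le\frac{1-s}{1+r}\bigl(1+\theta(1-s)\bigr),\quad 0\le s\le1. \tag{12}$$

Thus $\sigma_s^2\psi A_s\le2\bar\sigma^2\psi/(1+r)$. The reversion factor $1-\sigma_s^2\psi A_s$ in (11) is therefore positive on $[0,1]$ whenever $\bar\sigma^2\psi<(1+r)/2$, which covers the whole range treated in [1]. Our proof does not need this sign.

***Remark 2.*** In [1], the distorted SDE (4) is additionally assumed to have a pathwise unique solution ending at zero. The maximizer (10) has this property, so imposing it changes neither the value nor the maximizer.

## 4. Application

The fish count model in [1] has the constant coefficients $a=0.03673$, $r=0.7100$, and $\sigma=0.7252$. The condition of [1] then allows $\psi$ up to about $0.675$, whereas (7) allows $\psi$ up to about $3.915$. For constant $a$ and under (7), integrating (12) gives

$$\frac{a}{2(1+r)}\le H(0,0)\le\frac{a}{2(1+r)}\left(1+\frac{2\theta}3\right).$$

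Here $a/(2(1+r))\approx0.01074$ is the benchmark count reported in [1].

We do not claim that (7) is sharp. The numerical solutions to (8) in [1] diverge only near $\psi=15.8$, and the values $\psi\ge5$ tabulated there lie outside both sufficient conditions.

## 5. Conclusion

For constant reversion and under (7), a single bound on the quadratic term of the Riccati equation gives its global solution, the Novikov condition, and the finiteness of the worst-case entropy. The optimization then reduces to an elementary inequality between two densities. The range $\theta\ge1$ and the lower-bounding problem, which is discussed in a remark in [1], were not considered here.

## Appendix

***Proof of Proposition 1***

Set

$$q_s(y)=\frac\psi2\sigma_s^2h_sy^2,\qquad \bar A_s=\frac{2(1-s)}{1+r}.$$

The ODE (8) reads $A_s'=h_sA_s-1-q_s(A_s)$, and (7) gives

$$0\le q_s(y)\le\theta(1-s)\le\theta<1\qquad\text{for }0\le y\le\bar A_s,\quad 0\le s<1. \tag{13}$$

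***Step 1. On the nonlinear ODE***

For a measurable function $f$ on $[0,1)$ with $0\le f\le\bar A$, define

$$(Tf)_s=\int_s^1\left(\frac{1-v}{1-s}\right)^r\bigl(1+q_v(f_v)\bigr)\,\mathrm dv .$$

The kernel integrates to $(1-s)/(1+r)$, so (13) yields

$$\frac{1-s}{1+r}\le(Tf)_s\le\frac{1-s}{1+r}\bigl(1+\theta(1-s)\bigr)\le\bar A_s.$$

Since $T$ preserves order, the iterates $T^n0$ increase to a function $A\le\bar A$. Monotone convergence gives $A=TA$, and hence (12) with $A_1:=0$.

The integrand in $TA$ is bounded, so $A$ is continuous on $[0,1)$ and therefore $C^1$ there. Differentiating $A=TA$ gives (8). By (12) and (13), as $s\uparrow1$ we have $A_s\to0$ and $A_s'=h_sA_s-1-q_s(A_s)\to-1/(1+r)$. Thus $A\in C^1([0,1])$.

If $\tilde A$ is another solution, then $D=A-\tilde A$ satisfies the linear equation

$$D_s'=h_s\left(1-\frac\psi2\sigma_s^2\bigl(A_s+\tilde A_s\bigr)\right)D_s.$$

Its coefficient is positive near $s=1$, so $D^2$ is nondecreasing there. Because $D_1=0$, the function $D$ vanishes near 1, and by linearity on all of $[0,1]$.

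***Step 2. On the terminal condition***

Formula (9) is trivial for $t=1$, so fix $t<1$ and $x\ge0$. By (1), the process

$$X_s+\int_t^sh_vX_v\,\mathrm dv+\int_s^1a_v\,\mathrm dv$$

is a nonnegative local martingale. By (F2), it has an a.s. finite limit as $s\uparrow1$. Hence the nondecreasing middle term has a finite limit, and so does $X_s$. The limit of $X_s$ must be zero because $\int_t^1h_v\,\mathrm dv=\infty$. In particular, $S<\infty$ a.s.

***Step 3. On the Novikov condition***

By (10) and (13),

$$\frac12(u_s^*)^2=\psi\,q_s(A_s)X_s\le\psi X_s, \tag{14}$$

so $Z(u^*)$ is well defined. Set $V_s=A_sX_s+C_s$. Then $V_t=A_tx+C_t$ is deterministic and $V_1=0$. Itô's formula and (8) give

$$\mathrm dV_s=-\bigl(1+q_s(A_s)\bigr)X_s\,\mathrm ds+\frac1\psi u_s^*\,\mathrm dB_s. \tag{15}$$

Integrating over $[t,1]$ and using the equality in (14), we obtain

$$\psi(S-V_t)=\int_t^1u_s^*\,\mathrm dB_s-\frac12\int_t^1(u_s^*)^2\,\mathrm ds=\ln Z(u^*). \tag{16}$$

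The Novikov condition follows from (14), (16), and $\mathbb E_{\mathbb P}[Z(u^*)]\le1$:

$$\mathbb E_{\mathbb P}\left[\exp\left(\frac12\int_t^1(u_s^*)^2\,\mathrm ds\right)\right]\le\mathbb E_{\mathbb P}\left[e^{\psi S}\right]=e^{\psi V_t}\,\mathbb E_{\mathbb P}[Z(u^*)]\le e^{\psi V_t}.$$

Substituting (10) into (4) now gives (11), whose solution is pathwise unique by (F1). The terminal condition of Step 2 also holds under $\mathbb Q(u^*)$, since this measure is equivalent to $\mathbb P$.

***Step 4. On optimality***

We first check that $R(u^*)<\infty$. Substituting $\mathrm dB=\mathrm dW+u^*\mathrm ds$ into (15) and using (14) shows that

$$V_s+\int_t^s\bigl(1-q_v(A_v)\bigr)X_v\,\mathrm dv$$

is a local martingale under $\mathbb Q(u^*)$. It is nonnegative by (13), so (F2) gives $(1-\theta)\,\mathbb E_{\mathbb Q(u^*)}[S]\le V_t$. Then $R(u^*)<\infty$ by (14).

Now let $u$ be any admissible control with $R(u)<\infty$. Under $\mathbb Q(u)$, the variable

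$$\ln Z(u)=\int_t^1u_s\,\mathrm dW_s+\frac12\int_t^1u_s^2\,\mathrm ds$$

is integrable with mean $R(u)$. Therefore (16) and $\ln z\le z-1$ give

$$\psi\bigl(J(u)-V_t\bigr)=\mathbb E_{\mathbb Q(u)}\left[\ln\frac{Z(u^*)}{Z(u)}\right]\le\mathbb E_{\mathbb Q(u)}\left[\frac{Z(u^*)}{Z(u)}\right]-1=\mathbb E_{\mathbb P}[Z(u^*)]-1=0,$$

with equality exactly when $Z(u)=Z(u^*)$ a.s. Hence $H(t,x)=J(u^*)=V_t$, which is (9).

Finally, any maximizer $u$ satisfies $\mathbb Q(u)=\mathbb Q(u^*)$. Under this measure, $\int_t^s(u_v-u_v^*)\,\mathrm dv$ is the difference of two Brownian motions in the same filtration. It is thus a continuous martingale of finite variation starting from zero, so it vanishes. Hence $u=u^*$ almost everywhere. □
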